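\documentclass[a4paper]{amsart}

\usepackage{amsthm,amssymb,amsmath}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Xset}{\mathsf{X}}
\newcommand{\Yset}{\mathsf{Y}}
\newcommand{\Uset}{\mathsf{U}}
\newcommand{\Zset}{\mathsf{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\PE}{\mathbb{E}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\Xmet}{\boldsymbol{\delta}_{\Xset}}
\newcommand{\Umet}{\boldsymbol{\delta}_{\Uset}}
\newcommand{\Zmet}{\boldsymbol{\delta}_{\Zset}}
\newcommand{\VX}{V_{\Xset}}
\newcommand{\VU}{V_{\Uset}}
\newcommand{\WX}{W_{\Xset}}
\newcommand{\WU}{W_{\Uset}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\dtv}{\mathrm{d}_{\mathrm{TV}}}
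\newcommand{\ug}{\underline{g}}
\newcommand{\uG}{\underline{G}}
\newcommand{\f}[1]{\psi\langle #1\rangle}
\newcommand{\F}[1]{\Psi\langle #1\rangle}
\newcommand{\Ltest}{\mathcal{L}}

\begin{document}

\title[Ergodicity of general-order observation-driven models]
{General-order observation-driven models: a short proof of ergodicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Observation-driven models (ODMs) of order $(p,q)$ extend the GARCH$(p,q)$
recursion to general observations, including integer-valued ones. Sim, Douc and
Roueff gave conditions under which such a model has a unique stationary
solution. Their proof constructs a reachable point and a coupling, and then
calls on a uniqueness theorem that rests on the asymptotic strong Feller
property. We give a short, self-contained proof that uses none of these tools.
It relies on one inequality, involving the overlap of the likelihoods computed
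from two initial conditions. Over one time step this inequality leads to
existence, and over infinitely many steps to uniqueness. Several of the
original assumptions turn out to be unnecessary.
\end{abstract}

\maketitle

\section{Introduction}

In an observation-driven model \cite{cox}, each observation is drawn from a law
indexed by a hidden variable, and the hidden variable is updated by a
deterministic function of the past. The GARCH model \cite{bollerslev} and the
log-linear Poisson autoregression \cite{ft} are familiar examples. Asymptotic
inference for these models starts from the existence and uniqueness of a
stationary solution, a property called ergodicity in this literature. For count
data the underlying Markov chain is usually not irreducible, and uniqueness is
the delicate point.

First-order models were treated in \cite{wmh,ddm,drs} by means of the
asymptotic strong Feller property of Hairer and Mattingly \cite{hm}. Doukhan
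and Neumann \cite{dn} handled models of order $(p,q)$ by coupling, assuming a
one-step contraction and a uniform bound on the total variation distance between
observation laws. This bound excludes the log-linear Poisson model. The main
theorem of Sim, Douc and Roueff \cite[Theorem~8]{sdr} needs neither restriction,
and they apply it to the log-linear Poisson GARCH, NBIN-GARCH and PARX models.
To our knowledge, theirs is the only proof at this level of generality. It
obtains existence from \cite{tweedie}. For uniqueness, it constructs a reachable
point and a coupling kernel on an enlarged space, establishes two geometric
estimates for the coupling, and invokes the uniqueness theorem of \cite{ddm},
which in turn depends on \cite{hm}.

Here we prove this theorem directly, under a subset of its assumptions. The
argument comes down to two facts.
\begin{enumerate}[label=\alph*)]
\item Two initial conditions driven by the same observations produce states
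  that approach each other geometrically fast. Hence, as seen by a Lipschitz
  test function, the laws of the two states asymptotically differ by no more
  than the mass on which the two likelihoods fail to overlap.
\item For \emph{every} pair of initial conditions, the overlap of the two
  likelihoods stays bounded away from zero as the sample grows.
\end{enumerate}
The second fact is what shortens the proof. The coupling of \cite{ddm,sdr} is
controlled through a product of minorization constants. These may vanish, so
the product is only useful for nearby initial conditions, and a reachable point
is needed to bring the chains together. We replace the constants by truncated
likelihood ratios. These are at least as large, and they never vanish because
the observation density is assumed positive.

The ingredients have a history. Comparing the laws of the driving sequence under
two initial conditions is Elton's idea \cite{elton}. Oliveira and Souza
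\cite{os} recently extended it to compact families of maps with uniformly Dini
log-densities. A positive lower bound on the probability that two copies of an
ODM share all their observations appears in \cite[Lemma~2.1]{dn}, under the
assumptions mentioned above. The principle that asymptotic agreement with
positive probability forces uniqueness is due to Hairer, Mattingly and Scheutzow
\cite{hms}, and was developed further in \cite{ks,scheutzow}. We do not need
these criteria, nor the ergodic theorem: in our setting a few lines suffice,
using the Jordan decomposition as in Dobrushin's contraction argument
\cite{dobrushin}. Existence is obtained by Krylov--Bogoliubov averaging
\cite{kb}. The routine Lemmas~\ref{lem:geom} and~\ref{lem:drift} parallel
computations of \cite{sdr} and are proved in full.

Section~\ref{sec:def} introduces the model and the notation. The assumptions and
the theorem are stated in Section~\ref{sec:main}, and the proof is given in
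Section~\ref{sec:proofs}. Three elementary lemmas are collected in
Section~\ref{sec:useful}.

\section{Definitions and Notation}\label{sec:def}

\subsection{Observation-driven model of order $(p,q)$}
We write $u_{\ell:m}=(u_\ell,\dots,u_m)$, which is empty if $\ell>m$. The
parameter of the model is fixed and omitted from the notation.

\begin{definition}[ODM$(p,q)$]\label{def:odm}
Let $p,q\geq1$ and let $\Xset$, $\Yset$, $\Uset$ be measurable spaces. Take a
measurable map $\Upsilon:\Yset\to\Uset$, a measurable link function
$(x,u)\mapsto\tilde\psi_u(x)$ from $\Xset^p\times\Uset^q$ to $\Xset$, and a
Markov kernel $G$ from $\Xset$ to $\Yset$. A process
$\{X_k,Y_{k'}:k>-p,\ k'>-q\}$ is a solution of the model if, with
$U_j=\Upsilon(Y_j)$, for all $k\geq0$,
\begin{equation}\label{eq:odm}
\begin{split}
&Y_k\mid X_{(-p+1):k},Y_{(-q+1):(k-1)}\ \sim\ G(X_k;\cdot)\;,\\
&X_{k+1}=\tilde\psi_{U_{(k-q+1):k}}(X_{(k-p+1):k})\;.
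\end{split}
\end{equation}
\end{definition}

As in \cite{sdr}, $G$ has a jointly measurable density
$g:\Xset\times\Yset\to[0,\infty)$ with respect to a $\sigma$-finite measure
$\nu$ on $\Yset$.

\subsection{Embedding into a Markov chain}
Set $\Zset=\Xset^p\times\Uset^{q-1}$, let $\Pi_j$ be the $j$-th coordinate map
on $\Zset$, and define
\[
Z_k=\bigl(X_{(k-p+1):k},\,U_{(k-q+1):(k-1)}\bigr)\;,
\qquad\text{so that}\quad X_k=\Pi_p(Z_k)\;.
\]
The second line of \eqref{eq:odm} reads $Z_{k+1}=\Psi_{Y_k}(Z_k)$, where
\[
\Psi_y(x_{1:p},u_{1:(q-1)})=
\bigl(x_{2:p},\ \tilde\psi_{(u_{1:(q-1)},\Upsilon(y))}(x_{1:p}),\
u_{2:(q-1)},\ \Upsilon(y)\bigr)\;,
\]
the $\Uset$-valued entries being absent if $q=1$. Thus $(Z_k)_{k\geq0}$ is a
Markov chain, whose kernel we call $R$. We denote by $\PP_\xi$ the law of
$(Z_k,Y_k)_{k\geq0}$ when $Z_0\sim\xi$, by $\PP_z$ this law when $Z_0=z$, and by
$\PE_\xi$ and $\PE_z$ the corresponding expectations.

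The time shift maps $\PP_\xi$ to $\PP_{\xi R}$, so $\PP_\xi$ is shift invariant
if and only if $\xi R=\xi$. Every stationary solution of \eqref{eq:odm} gives
such a $\xi$, and its law is determined by $\xi$. Conversely, a shift invariant
$\PP_\xi$ gives a stationary solution, on moving the time origin to $p\vee q$.

For $y=y_{0:(n-1)}\in\Yset^n$ and $z\in\Zset$, we set
\[
\F{y}=\Psi_{y_{n-1}}\circ\dots\circ\Psi_{y_0}\;,\qquad
\f{y}=\Pi_p\circ\F{y}\;,
\]
with $\F{y}$ the identity if $n=0$, and we define the likelihood
\[
g_n(z;y)=\prod_{k=0}^{n-1}g\bigl(\f{y_{0:(k-1)}}(z);y_k\bigr)\;.
\]
This is the density of $Y_{0:(n-1)}$ under $\PP_z$. Hence, for every measurable
$f\geq0$,
\begin{equation}\label{eq:Rn}
R^nf(z)=\int f\bigl(\F{y}(z)\bigr)\,g_n(z;y)\,\nu^{\otimes n}(\rmd y)\;.
\end{equation}
Finally, $\dtv(\mu,\mu')=\sup_A\{\mu(A)-\mu'(A)\}$ denotes the total variation
distance between two probability measures.

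\section{General Result}\label{sec:main}

We list the assumptions first, and compare them with those of \cite{sdr} in
Remark~\ref{rem:compare}.

\begin{enumerate}[label=(\textsf{H}-\arabic*),series=hyp]
\item\label{H:polish} $(\Xset,\Xmet)$ and $(\Uset,\Umet)$ are complete separable
  metric spaces, equipped with their Borel $\sigma$-fields.
\end{enumerate}
We give $\Zset$ the metric $\Zmet$ equal to the largest of the coordinatewise
distances. Writing $\Lip(h)$ for the Lipschitz constant of a map $h$, we set
$\Lip_n=\sup_{y\in\Yset^n}\Lip(\f{y})$. The next assumption says that the link
function forgets its initial condition.
\begin{enumerate}[resume*=hyp]
\item\label{H:lip} $\Lip_1<\infty$, and $\Lip_n\to0$ as $n\to\infty$.
\end{enumerate}
The drift condition below is used for existence, and the positivity condition
that follows it for uniqueness.
\begin{enumerate}[resume*=hyp]
\item\label{H:drift} There are measurable functions $\VX:\Xset\to[0,\infty)$ and
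  $\VU:\Uset\to[0,\infty)$ such that $G(\VU\circ\Upsilon)\leq\VX$, the set
  $\{\VX\leq M\}$ is compact for all $M>0$, and
  \begin{equation}\label{eq:drift}
  \lim_{n\to\infty}\lim_{M\to\infty}\sup_{z\in\Zset}
  \frac{\PE_z[\VX(X_n)]}{M+V(z)}=0\;,
  \end{equation}
  where $V(z)$ is the largest of the numbers $\VX(\Pi_kz)$, $1\leq k\leq p$, and
  $\VU(\Pi_\ell z)$, $p<\ell<p+q$.
\item\label{H:pos} $g(x;y)>0$ for all $(x,y)\in\Xset\times\Yset$.
\end{enumerate}
The last assumption involves a Markov kernel $\uG$ from $\Xset^2$ to $\Yset$,
with a jointly measurable density $\ug:\Xset^2\times\Yset\to[0,\infty)$ with
respect to $\nu$. For $v=(z,z')\in\Zset^2$, let $\hat\PP_v$ and $\hat\PE_v$ refer
to the process that starts from $(Z_0,Z'_0)=v$ and in which, given the past,
\[
Y_k\sim\uG(X_k,X'_k;\cdot)\;,\qquad
Z_{k+1}=\Psi_{Y_k}(Z_k)\;,\qquad Z'_{k+1}=\Psi_{Y_k}(Z'_k)\;,
\]
where $X_k=\Pi_p(Z_k)$ and $X'_k=\Pi_p(Z'_k)$.
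\begin{enumerate}[resume*=hyp]
\item\label{H:minor} There are a kernel $\uG$ as above and measurable functions
  $\alpha:\Xset^2\to[0,1]$, $\WX:\Xset^2\to[1,\infty)$ and
  $\WU:\Uset\to[0,\infty)$, with $\uG(\WU\circ\Upsilon)\leq\WX$, such that
  \begin{enumerate}[label=(\roman*),ref=(\roman*),series=sub]
  \item\label{H:minor:1} $g(x;y)\wedge g(x';y)\geq\alpha(x,x')\,\ug(x,x';y)$ for
    all $x,x'\in\Xset$ and $y\in\Yset$;
  \item\label{H:minor:2} $1-\alpha\leq\Xmet\times\WX$ on $\Xset^2$, and
    $\WX(x,\cdot)$ is locally bounded for all $x\in\Xset$.
  \end{enumerate}
  For $v=(z,z')$, let $W(v)$ be the largest of the numbers
  $\WX(\Pi_kz,\Pi_kz')$, $1\leq k\leq p$, and $\WU(\Pi_\ell z)$,
  $\WU(\Pi_\ell z')$, $p<\ell<p+q$. Then at least one of the following holds:
  \begin{enumerate}[resume*=sub]
  \item\label{H:minor:3}
    $\displaystyle\lim_{\zeta\to\infty}\limsup_{n\to\infty}\frac1n\ln
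    \sup_{v\in\Zset^2}\frac{\hat\PE_v[\WX(X_n,X'_n)]}{W^\zeta(v)}\leq0$;
  \item\label{H:minor:4}
    $\displaystyle\lim_{n\to\infty}\lim_{M\to\infty}
    \sup_{v\in\Zset^2}\frac{\hat\PE_v[\WX(X_n,X'_n)]}{M+W(v)}=0$.
  \end{enumerate}
\end{enumerate}

\begin{remark}\label{rem:compare}
Conditions (A-3)--(A-8) of \cite{sdr} imply \ref{H:polish}--\ref{H:minor}.
\begin{enumerate}[label=(\arabic*)]
\item \ref{H:polish} is (A-3). Condition \ref{H:lip} follows from (A-4), where
  the supremum runs over all $u\in\Uset^n$ and not only over the images of
  $y\in\Yset^n$.
\item \ref{H:drift} and \ref{H:minor} follow from (A-6) and (A-8). In
  \cite{sdr}, the inequalities $G(\VU\circ\Upsilon)\leq\VX$ and
  $\uG(\WU\circ\Upsilon)\leq\WX$ hold up to multiplicative constants, and $\VU$
  and $\WU$ are divided by these constants in the definitions of $V$ and $W$.
  We have absorbed the constants into $\VU$ and $\WU$, so that $V$ and $W$ are
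  the same real-valued functions as there.
\item \ref{H:pos} is the first requirement in (A-7).
\item The following are not needed: the whole of (A-5) (local compactness, local
  domination of $g$, Feller conditions); compactness of the level sets of
  $\VU\circ\Upsilon$ in (A-6); the atom or continuity alternative in (A-7);
  and, in (A-8), the symmetry of $\WX$, the local boundedness of $\WU$ and the
  second half of item (v).
\end{enumerate}
\end{remark}

The following statement therefore contains \cite[Theorem~8]{sdr}.

\begin{theorem}\label{thm:main}
Under \ref{H:polish}--\ref{H:minor}, there is exactly one probability measure
$\pi$ on $\Zset$ for which $\PP_\pi$ is shift invariant, and
$\PE_\pi[\VX(X_0)]<\infty$. Consequently, \eqref{eq:odm} has a stationary
solution, unique in law, and $\VX(X_0)$ is integrable under this law.
\end{theorem}

The proof is given in Section~\ref{sec:proofs}. Applied at each value of the
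parameter, the theorem gives conditions (A-1) and (A-2) of \cite{sdr}, which are
the starting point of the likelihood theory developed there.

\begin{remark}
Condition \ref{H:pos} cannot simply be deleted. Take $p=q=1$, $\Xset=[0,1]$, let
$G(x;\cdot)$ be the Bernoulli law with mean $x$, and let $X_{k+1}=(X_k+Y_k)/2$.
The other assumptions hold with $\VX=\WX=1$, $\VU=\WU=0$ and
$\alpha(x,x')=1-|x-x'|$, but both $0$ and $1$ are absorbing states.
\end{remark}

\section{Postponed Proofs}\label{sec:proofs}

We assume \ref{H:polish}--\ref{H:minor} throughout, and denote by $\Ltest$ the
set of Lipschitz functions $f:\Zset\to[0,1]$. By Lemma~\ref{lem:geom}, there are
$C<\infty$ and $\rho\in(0,1)$ such that
\begin{equation}\label{eq:geom}
\Zmet\bigl(\F{y}(z),\F{y}(z')\bigr)\leq C\rho^n\,\Zmet(z,z')\;,
\qquad n\geq0,\ y\in\Yset^n,\ z,z'\in\Zset\;.
\end{equation}

\subsection{The overlap of two likelihoods}
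For $z,z'\in\Zset$, define
\[
\kappa_n(z,z')=\int g_n(z;y)\wedge g_n(z';y)\;\nu^{\otimes n}(\rmd y)\;,\qquad
\kappa(z,z')=\inf_{n\geq1}\kappa_n(z,z')\;.
\]
These functions take values in $[0,1]$ and are measurable by Tonelli's theorem.
The next two lemmas are facts a) and b) of the introduction.

\begin{lemma}\label{lem:key}
For all $f\in\Ltest$, $n\geq1$ and $z,z'\in\Zset$,
\begin{equation}\label{eq:key}
|R^nf(z)-R^nf(z')|\leq1-\kappa_n(z,z')+\Lip(f)\,C\rho^n\,\Zmet(z,z')\;.
\end{equation}
\end{lemma}

\begin{proof}
Let $h=g_n(z;\cdot)\wedge g_n(z';\cdot)$. Since $0\leq f\leq1$, \eqref{eq:Rn}
gives
\begin{multline*}
R^nf(z)-R^nf(z')\leq\int\bigl(g_n(z;y)-h(y)\bigr)\,\nu^{\otimes n}(\rmd y)\\
+\int\bigl(f(\F{y}(z))-f(\F{y}(z'))\bigr)\,h(y)\,\nu^{\otimes n}(\rmd y)\;.
\end{multline*}
The first integral equals $1-\kappa_n(z,z')$, and the second is bounded using
\eqref{eq:geom}. Exchanging $z$ and $z'$ completes the proof.
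\end{proof}

\begin{lemma}\label{lem:overlap}
For all $z,z'\in\Zset$, we have $\kappa(z,z')>0$.
\end{lemma}

\begin{proof}
Fix $v=(z,z')$. We have $\hat\PE_v[\WX(X_k,X'_k)]=O(\rho^{-k/2})$ as
$k\to\infty$. Under \ref{H:minor}\ref{H:minor:3} this is seen by taking $\zeta$
large, and under \ref{H:minor}\ref{H:minor:4} it follows from
Lemma~\ref{lem:drift}. So some tail of the series
$\sum_k\rho^k\,\WX(X_k,X'_k)$ has finite expectation. Since all its terms are
finite, the series converges $\hat\PP_v$-almost surely.

Consider the truncated likelihood ratios
\[
r_k=1\wedge\frac{g(X_k;Y_k)\wedge g(X'_k;Y_k)}{\ug(X_k,X'_k;Y_k)}\;,
\qquad k\geq0\;,
\]
with $r_k=1$ if the denominator is zero. By \ref{H:pos}, $0<r_k\leq1$. By
\ref{H:minor}\ref{H:minor:1}, \ref{H:minor}\ref{H:minor:2} and \eqref{eq:geom},
\[
1-r_k\leq1-\alpha(X_k,X'_k)\leq C\,\Zmet(z,z')\,\rho^k\,\WX(X_k,X'_k)\;.
\]
Hence $\sum_k(1-r_k)<\infty$, and so $\prod_{k\geq0}r_k>0$,
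$\hat\PP_v$-almost surely.

Under $\hat\PP_v$, we have $X_k=\f{Y_{0:(k-1)}}(z)$ and
$X'_k=\f{Y_{0:(k-1)}}(z')$, and the density of $Y_{0:(n-1)}$ is the product of
the first $n$ factors $\ug$. By the definition of $r_k$,
\[
\prod_{k=0}^{n-1}r_k\;\ug(X_k,X'_k;Y_k)\leq
g_n(z;Y_{0:(n-1)})\wedge g_n(z';Y_{0:(n-1)})\;.
\]
This is a pointwise inequality between functions of $Y_{0:(n-1)}$. Integrating
it with respect to $\nu^{\otimes n}$, we get, for every $n\geq1$,
\[
\kappa_n(z,z')\geq\hat\PE_v\Bigl[\prod_{k=0}^{n-1}r_k\Bigr]
\geq\hat\PE_v\Bigl[\prod_{k\geq0}r_k\Bigr]>0\;.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
We must show that $R$ has exactly one invariant probability measure $\pi$, and
that $\pi(\VX\circ\Pi_p)<\infty$. We use two textbook facts on weak convergence
in a complete separable metric space \cite{billingsley}. A family of probability
measures is relatively compact if and only if it is tight (Prokhorov's theorem).
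If $\mu_n\to\mu$ weakly and $h\geq0$ is lower semicontinuous, then
$\mu(h)\leq\liminf_n\mu_n(h)$.

\begin{proof}[Proof of uniqueness]
Let $\pi$ and $\pi'$ be invariant and suppose that $t=\dtv(\pi,\pi')>0$. By the
Jordan decomposition, $\pi-\pi'=t(\mu-\mu')$ for two probability measures $\mu$
and $\mu'$. For $f\in\Ltest$ and $n\geq1$, invariance gives
\[
\pi(f)-\pi'(f)=t\iint\bigl(R^nf(z)-R^nf(z')\bigr)\,\mu(\rmd z)\,\mu'(\rmd z')\;.
\]
The integrand is at most $1$, and by \eqref{eq:key} its upper limit as
$n\to\infty$ is at most $1-\kappa(z,z')$. By Fatou's lemma,
\[
\pi(f)-\pi'(f)\leq t\,(1-\bar\kappa)\;,\qquad\text{where}\quad
\bar\kappa=\iint\kappa(z,z')\,\mu(\rmd z)\,\mu'(\rmd z')\;.
\]
Taking the supremum over $f\in\Ltest$ yields $t\leq t(1-\bar\kappa)$, by
Lemma~\ref{lem:tv}. This is impossible, since $\bar\kappa>0$ by
Lemma~\ref{lem:overlap}.
\end{proof}

\begin{proof}[Proof of existence and of the moment bound]
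For $x=\Pi_p(z)$ and $x'=\Pi_p(z')$, conditions \ref{H:minor}\ref{H:minor:1} and
\ref{H:minor}\ref{H:minor:2} give
\begin{equation}\label{eq:cont}
\dtv\bigl(G(x;\cdot),G(x';\cdot)\bigr)=1-\kappa_1(z,z')
\leq\Xmet(x,x')\,\WX(x,x')\;,
\end{equation}
and the right-hand side tends to $0$ as $x'\to x$. By \eqref{eq:key} with $n=1$,
$Rf$ is thus continuous for every $f\in\Ltest$.

Fix $z\in\Zset$. By Lemma~\ref{lem:drift}, there is an $m$ such that
$B=\sup_{k\geq m}\PE_z[\VX(X_k)]$ is finite. Let $\epsilon>0$. The set
$K=\{\VX\leq(1+B)/\epsilon\}$ is compact, and $\PP_z(X_k\notin K)\leq\epsilon$
for all $k\geq m$. By \eqref{eq:cont}, the law $G(x;\Upsilon^{-1}(\cdot))$ on
$\Uset$ depends continuously on $x$. These laws, for $x\in K$, therefore form a
compact, hence tight, family: some compact $K'\subset\Uset$ has mass at least
$1-\epsilon$ under each of them. It follows that
$\PP_z(U_k\notin K')\leq2\epsilon$ for all $k\geq m$, and so
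\[
\PP_z\bigl(Z_k\notin K^p\times(K')^{q-1}\bigr)\leq(p+2q)\,\epsilon\;,
\qquad k\geq m':=m+p+q\;.
\]
The averages $\mu_n=n^{-1}\sum_{k=m'}^{m'+n-1}R^k(z;\cdot)$ are thus tight. Let
$\pi$ be the weak limit of a subsequence. For $f\in\Ltest$, we have
$|\mu_n(Rf)-\mu_n(f)|\leq1/n$, and both $f$ and $Rf$ are bounded and continuous.
Hence $\pi(Rf)=\pi(f)$, and $\pi R=\pi$ by Lemma~\ref{lem:tv}.

Finally, $\VX$ has closed level sets, so it is lower semicontinuous. As
$\mu_n(\VX\circ\Pi_p)\leq B$ for all $n$, we conclude that
$\pi(\VX\circ\Pi_p)\leq B$.
\end{proof}

\section{Useful Lemmas}\label{sec:useful}

The proofs in this section do not depend on Section~\ref{sec:proofs}.

\begin{lemma}\label{lem:geom}
Under \ref{H:lip}, inequality \eqref{eq:geom} holds for some $C<\infty$ and
$\rho\in(0,1)$.
\end{lemma}

\begin{proof}
Let $L_n=\sup_{y\in\Yset^n}\Lip(\F{y})$. Then $L_{n+k}\leq L_nL_k$ and
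$L_1\leq1\vee\Lip_1<\infty$. For $n\geq p\vee q$, the entries of $\F{y}(z)$ are
$\f{y_{0:(k-1)}}(z)$ for $n-p<k\leq n$, followed by entries that do not depend
on $z$. Hence $L_n\leq\max_{n-p<k\leq n}\Lip_k\to0$. Choose $\ell\geq1$ with
$L_\ell\leq1/2$. Then $L_n\leq2(1\vee L_1)^\ell\,2^{-n/\ell}$ for all $n\geq0$.
\end{proof}

\begin{lemma}\label{lem:drift}
Under \ref{H:drift}, $\limsup_n\PE_z[\VX(X_n)]<\infty$ for all $z\in\Zset$.
Under \ref{H:minor} with alternative \ref{H:minor:4},
$\limsup_n\hat\PE_v[\WX(X_n,X'_n)]<\infty$ for all $v\in\Zset^2$.
\end{lemma}

\begin{proof}
Let $s=p\vee q$. For $k\geq0$, we have $\PE_z[\VU(U_k)]\leq\PE_z[\VX(X_k)]$.
Bounding the maximum in $V$ by a sum, we get
\[
R^nV(z)\leq2\sum_{j=0}^{s-1}\PE_z[\VX(X_{n-j})]\;,\qquad n\geq s\;.
\]
By \eqref{eq:drift}, for every large enough $k$ there is an $M_k<\infty$ such
that $\PE_z[\VX(X_k)]\leq(M_k+V(z))/(4s)$ for all $z$. So there are $m\geq1$ and
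finite constants $\beta_n$ such that $R^nV\leq V/2+\beta_n$ for all $n\geq m$.
The numbers $a_n=R^nV(z)$, $n\geq m$, are thus finite and satisfy
$a_{n+m}\leq a_n/2+\beta_m$. By induction, they are bounded by
$\max(2\beta_m,a_m,\dots,a_{2m-1})$. The first assertion follows because
$\VX\circ\Pi_p\leq V$.

Under $\hat\PP_v$, the pair $(Z_n,Z'_n)$ is a Markov chain. For $n\geq s$, its
two components have the same $\Uset$-valued entries $U_k=\Upsilon(Y_k)$, and
$\hat\PE_v[\WU(U_k)]\leq\hat\PE_v[\WX(X_k,X'_k)]$ for $k\geq0$. The same proof
therefore applies to this chain, with $W$ in place of $V$, $\WX(X_k,X'_k)$ in
place of $\VX(X_k)$, and \ref{H:minor}\ref{H:minor:4} in place of
\eqref{eq:drift}.
\end{proof}

\begin{lemma}\label{lem:tv}
For Borel probability measures $\mu$ and $\mu'$ on $\Zset$,
\[
\dtv(\mu,\mu')=\sup_{f\in\Ltest}\{\mu(f)-\mu'(f)\}\;.
\]
\end{lemma}

\begin{proof}
Call the right-hand side $S$. Clearly $0\leq S\leq\dtv(\mu,\mu')$. For a
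nonempty closed set $F$, the functions $(1-k\,\Zmet(\cdot,F))_+$ belong to
$\Ltest$ and decrease to the indicator of $F$ as $k\to\infty$, so
$\mu(F)-\mu'(F)\leq S$. For a Borel set $A$, $\mu(A)$ is the supremum of
$\mu(F)$ over closed $F\subset A$ \cite[Theorem~1.1]{billingsley}. Hence
$\mu(A)-\mu'(A)\leq S$.
\end{proof}

\end{document}
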